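# The Cost of Derandomizing Language Learners with Decidable Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pitt proved that a randomized learner for computable functions with success probability above $1/(k+1)$ can be replaced by $k$ deterministic learners. For languages learned from positive data, with enumerators as hypotheses, this is known to fail. We determine the exact cost of derandomization when hypotheses are programs for characteristic functions ($C$-indices).

For semantic convergence, for syntactic convergence, and for learners that output $C$-indices on all inputs, the cost is $k$. For semantic convergence, randomized, team, list and frequency learning all coincide, even if success is required only on computable texts. This generalizes both Pitt's theorem and the non-effective stratification theorem of Charikar, Pabbaraju and Tewari. In contrast, if a successful run must consist of $C$-indices throughout, the cost is exactly $k(k+1)/2$.

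The same methods describe the gaps between these criteria. In particular, a uniformly computably enumerable class is learnable with $C$-indices, in any of these senses, if and only if it lies in an indexed family satisfying Angluin's condition.

**Keywords:** language learning in the limit, characteristic index, probabilistic learning, team learning, list identification

## 1 Introduction

Inductive inference asks whether a machine that is shown the elements of a language, one at a time, can arrive at a program for that language. For example, a learner that has seen $0,1,3,4,5,\dots$ may suppose that $2$ is missing, or that it is merely late. No learner identifies both $\mathbb N$ and all sets $\mathbb N\setminus\{x\}$ in the sense of Gold (1967). Two learners can divide the task between them, and tossing a coin to choose one of the two succeeds with probability $1/2$.

Pitt (1989) showed that, for computable functions, randomness offers nothing beyond such a choice: a class learnable with probability above $1/(k+1)$ is a union of $k$ learnable classes. This holds for explanatory learning ($\mathbf{Ex}$), where the learner settles on one correct program, and for behaviorally correct learning ($\mathbf{Bc}$), where almost all of its programs are correct. For languages with enumerators ($W$-indices) as hypotheses, the statement is false. For instance, two successful $\mathbf{Ex}$-learners out of four can achieve more than one out of two (Jain and Sharma, 1996). Recently, Charikar, Pabbaraju and Tewari (2025) proved that a countable class identifiable with lists of $k$ guesses is a union of $k$ identifiable classes. Their learners need not be computable.

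We ask what happens for computable learners whose hypotheses are decision procedures. Such hypotheses go back to Gold (1967) and Case and Lynes (1982). Berger et al. (2020a) classified them by *when* an output must be a legal $C$-index: on all inputs ($\tau(\mathbf{CInd})\mathbf{Ex}_C$), throughout a successful run ($\mathbf{CIndEx}_C$), or only in the limit ($\mathbf{Ex}_C$ and $\mathbf{Bc}_C$). They proved that these four criteria form a strict hierarchy. We determine the cost of derandomization for all four and for every threshold.

**Main Theorem.** *Let $1/(k+1)\le p<1/k$, where $k\ge1$. For each criterion $I$ in Table 1, the table gives the least $s$ such that every class of decidable languages that is $I$-learnable from text with probability above $p$ is a union of $s$ classes that are $I$-learnable deterministically.*

| Criterion | Learners needed | Upper bound | Lower bound |
|---|---|---|---|
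| $\mathbf{Bc}_C$ | $k$ | Theorem 3 | Proposition 5 |
| $\mathbf{Ex}_C$ | $k$ | Theorem 4 | Proposition 5 |
| $\mathbf{CIndEx}_C$ | $k(k+1)/2$ | Theorem 10 | Theorem 11 |
| $\tau(\mathbf{CInd})\mathbf{Ex}_C$ | $k$ | Corollary 9 | Proposition 5 |

*Table 1: The cost of derandomization. Deterministic learning power increases from bottom to top.*

The row for $\mathbf{Ex}_C$ adapts Pitt's argument. The row for $\mathbf{Bc}_C$ needs a different one, since positive data never refute a hypothesis that accepts too much. We collect hypotheses in binary trees and reduce the number of forks by intersecting trees from different times. Trees have been used in function learning by Case et al. (1997) and Merkle and Stephan (2004). The lower bound for $\mathbf{CIndEx}_C$ combines a nested diagonalization, in the tradition of Smith (1982), with a coloring theorem of Alon, Frankl and Lovász (1986).

Berger et al. (2020a) single out the region between indexed families and $W$-indices as their object of study. Our normal form also describes this region. We show that $\mathbf{Ex}_C$ is exactly the intersection of $\mathbf{Bc}_C$ and $\mathbf{Ex}_W$. We show that $\tau(\mathbf{CInd})\mathbf{Ex}_C$ consists exactly of the subclasses of the learnable indexed families of Angluin (1980). Finally, the four criteria agree on uniformly computably enumerable classes. For the special case of indexed families, Berger et al. (2020b) relate $\tau(\mathbf{CInd})$-learning to hypothesis spaces, and Meyer (1997) studies probabilistic learning.

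Section 2 fixes notation and the normal form. Section 3 treats $\mathbf{Bc}_C$ and $\mathbf{Ex}_C$, Section 4 gives the structural results, and Section 5 treats $\mathbf{CIndEx}_C$.

## 2 Preliminaries

### 2.1 Notation and Learning Criteria

Fix an acceptable numbering $(\varphi_e)$ of the partial computable functions, and let $W_e$ be the domain of $\varphi_e$. We abbreviate "computably enumerable" to c.e. A number $e$ is a *$C$-index for $L$* if $\varphi_e$ is the characteristic function $\chi_L$, and we then write $C_e=L$. The class of decidable sets is $\mathbf{REC}$, and $\mathrm{ind}(\emptyset)$ is a fixed $C$-index for $\emptyset$. An *indexed family* is a uniformly decidable sequence of languages.

We view $\chi_L$ as an infinite binary sequence and write $\chi_L[n]$ for its prefix of length $n$. On sequences, $\subseteq$ is the prefix relation and juxtaposition is concatenation. A *text* for $L$ is an infinite sequence $T$ over $L\cup\{\#\}$ containing every element of $L$. Its prefix of length $n$ is $T[n]$. The set of finite sequences over $L\cup\{\#\}$ is $L^*_\#$, and $\mathrm{content}(\sigma)$ is the set of numbers in $\sigma$.

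A *learner* $h$ is a partial computable function on finite sequences. Its run on a text $T$ for $L$ satisfies

- $\mathbf{Bc}_C$ if almost all $h(T[n])$ are $C$-indices for $L$;
- $\mathbf{Ex}_C$ if almost all $h(T[n])$ equal one $C$-index for $L$;
- $\mathbf{Ex}_W$ if almost all $h(T[n])$ equal one $e$ with $W_e=L$;
- $\mathbf{CInd}$ if every $h(T[n])$ is defined and is a $C$-index of some set.

The criterion $\mathbf{CIndEx}_C$ is the conjunction of its two parts. The prefix $\tau(\mathbf{CInd})$ admits only learners that output $C$-indices on all inputs. A learner learns $L$ if it succeeds on every text for $L$. We write $[I]$ for the collection of classes $\mathcal L\subseteq\mathbf{REC}$ that some learner $I$-learns, so $[\mathbf{Bc}_C]$ is $[\mathbf{TxtGBc}_C]_{\mathbf{REC}}$ in the notation of Berger et al. (2020a). All classes below are subclasses of $\mathbf{REC}$.

A learner is *partially set-driven* if it depends only on the pair $(D,t)=(\mathrm{content}(\sigma),|\sigma|)$. Given $L$, a statement holds *for all large $(D,t)$* if there is an $n$ such that it holds whenever $t\ge n$ and $D$ is finite with $L\cap[0,n)\subseteq D\subseteq L$. It then holds almost everywhere along every text for $L$.

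A *randomized learner* $h^\omega$ also reads an infinite sequence $\omega$ of fair coin tosses, which is fixed throughout a run. It $I$-learns $\mathcal L$ *with probability above $p$* if, on each text for each $L\in\mathcal L$, the set of $\omega$ whose run satisfies $I$ has measure greater than $p$. Under $\tau(\mathbf{CInd})$, all outputs must be $C$-indices for all $\omega$. Under the other criteria, unsuccessful runs are unrestricted.

For each of our criteria, a union of $k$ learnable classes is learnable with probability at least $1/k$. Choose one of the $k$ learners uniformly at random, and output $\mathrm{ind}(\emptyset)$ until the choice is made.

### 2.2 Normal Forms

Our learners search for a finite piece of information that is never refuted, as in the locking arguments of Blum and Blum (1975) and Fulk (1990). The following notion isolates this search.

A *scheme* is a c.e. set $\mathcal S$ of triples $(\sigma,\rho,u)$, where $\sigma\subseteq\rho$ are finite sequences and $u$ is a binary string. For a pair $q=(\sigma,v)$, with $v$ a binary string, and a set $Y$, let
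$$\mathcal S(q,Y)=\{u\supseteq v\mid(\sigma,\rho,u)\in\mathcal S\text{ for some }\rho\in Y^*_\#\}.$$
Define $\mathcal S^t(q,Y)$ in the same way from the triples enumerated within $t$ steps.

The pair $q$ *fits* $L$ if $\sigma\in L^*_\#$, $v\subseteq\chi_L$, and $\mathcal S(q,L)$ is a chain under $\subseteq$. The scheme *captures* $L$ if

- **(S1)** for every $\sigma\in L^*_\#$ there is a $\rho\in L^*_\#$ such that $(\sigma,\rho,u)\in\mathcal S$ for all $u\subseteq\chi_L$; and
- **(S2)** some pair fits $L$.

Let $\mathrm{dec}(q,Y)$ be the program that, on input $x$, searches for a $u\in\mathcal S(q,Y)$ with $|u|>x$ and outputs $u(x)$. It is computed from $q$ and a $W$-index for $Y$.

**Lemma 1.** *For every scheme $\mathcal S$ there is a total computable function $q(D,t)$ such that the following hold for every $L$ captured by $\mathcal S$.*

1. *If $q=(\sigma,v)$ fits $L$, then $\mathcal S(q,L)$ is the set of prefixes of $\chi_L$ extending $v$. The same is true of $\mathcal S(q,D)$ for all large $D$.*
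2. *For all large $(D,t)$, the pair $q(D,t)$ is the least pair fitting $L$.*

*Hence the partially set-driven learner $(D,t)\mapsto\mathrm{dec}(q(D,t),D)$ $\mathbf{Bc}_C$-learns every language captured by $\mathcal S$.*

*Proof.* By (S1), $\mathcal S(q,D)$ contains all these prefixes once $D$ contains the content of one suitable $\rho$. Since $\mathcal S(q,D)\subseteq\mathcal S(q,L)$ and the latter is a chain, neither set contains anything else.

Let $q(D,t)$ be the least $q=(\sigma,v)$ among the first $t$ pairs such that $\sigma\in D^*_\#$, $v\subseteq\chi_D$, and $\mathcal S^t(q,D)$ is a chain. Use a fixed default if there is none. For large $(D,t)$, the least fitting pair passes this test, and each of the finitely many smaller pairs fails it. ∎

## 3 Derandomizing Convergence to $C$-Indices

This section establishes the first two rows of Table 1. A *tree* is a set of binary strings closed under prefixes. A *fork* of a tree $B$ is a string $u$ with $u0,u1\in B$. A tree has at most $k-1$ forks if and only if it has no $k+1$ pairwise incomparable strings. We call $\chi_L$ a *branch* of $B$ if all its prefixes lie in $B$.

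The key observation is that trees with a bounded number of forks lose a fork on intersection, unless they keep forking at the same places. Finitely many fixed forks can be resolved from the text in the limit.

**Theorem 2.** *Let $(A_\sigma)$ be a uniformly c.e. family of trees, indexed by finite sequences, each with at most $k-1$ forks. Suppose that, for every $L\in\mathcal L$ and every computable text $T$ for $L$, $\chi_L$ is a branch of $A_{T[n]}$ for almost all $n$. Then there are $k$ schemes such that each $L\in\mathcal L$ is captured by one of them.*

*Proof.* For $\sigma\subseteq\rho$ we define families of trees $\mathcal T_r(\sigma,\rho)$ by downward induction on $r$. Put
$$\mathcal T_{k-1}(\sigma,\rho)=\{A_\eta\mid\sigma\subseteq\eta\subseteq\rho\}.$$
For $r\ge1$, let $\mathcal T_{r-1}(\sigma,\rho)$ consist of all intersections $B_0\cap\dots\cap B_r$ of trees $B_i\in\mathcal T_r(\sigma,\rho)$ for which there are pairwise distinct strings $u_0,\dots,u_r$ such that $u_i$ is a fork of $B_i$.

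Every tree in $\mathcal T_r(\sigma,\rho)$ has at most $r$ forks. For the induction step, suppose that $B_0\cap\dots\cap B_r$ has $r$ forks. These are forks of each $B_i$, and hence all of its forks. The $r+1$ distinct strings $u_i$ are then among these $r$ strings, which is impossible.

Each tree in $\mathcal T_r(\sigma,\rho)$ is an intersection of trees $A_\eta$ with $\sigma\subseteq\eta\subseteq\rho$, and we name it by the finite set of these $\eta$. Being a fork is a c.e. property, so the families are uniformly c.e. as sets of names. They can only grow when $\sigma$ is shortened or $\rho$ is extended. For $0\le r<k$, define the scheme
$$\mathcal S_r=\{(\sigma,\rho,u)\mid u\in B\text{ for some }B\in\mathcal T_r(\sigma,\rho)\}.$$

Fix $L\in\mathcal L$. All sequences in the rest of the proof lie in $L^*_\#$. Write $\mathcal T_r(\sigma)$ for the union of the families $\mathcal T_r(\sigma,\rho)$ over all $\rho\supseteq\sigma$. Let $r$ be least such that $\mathcal T_r(\sigma)\ne\emptyset$ for every $\sigma$. It exists because $k-1$ has this property. We show that $\mathcal S_r$ captures $L$.

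**Claim.** *Let $\mathcal Q$ be a c.e. set of names of trees that meets $\mathcal T_r(\sigma')$ for every $\sigma'\supseteq\sigma$. Then some tree in $\mathcal T_r(\sigma)\cap\mathcal Q$ has the branch $\chi_L$.*

*Proof.* Put $\sigma_0=\sigma$. Given $\sigma_i$, search for $\rho_i\supseteq\sigma_i$ and $B_i\in\mathcal T_r(\sigma_i,\rho_i)\cap\mathcal Q$. Obtain $\sigma_{i+1}$ from $\rho_i$ by appending $i$ if $i\in L$, and $\#$ otherwise. Since $L$ is decidable, the $\sigma_i$ form a computable text for $L$. For large $i$, all $A_\eta$ with $\sigma_i\subseteq\eta\subseteq\rho_i$ therefore have the branch $\chi_L$, and so does $B_i$. ∎ (Claim)

Taking for $\mathcal Q$ the set of all names gives (S1).

For (S2), we first find a sequence $\alpha$ such that all forks of all trees in $\mathcal T_r(\alpha)$ are shorter than $|\alpha|$. If $r=0$, any $\alpha$ will do. Otherwise, by minimality of $r$, choose $\sigma$ with $\mathcal T_{r-1}(\sigma)=\emptyset$, and suppose that no extension of $\sigma$ is suitable. Starting from $\sigma_0=\sigma$, choose for $i=0,\dots,r$ a tree $B_i\in\mathcal T_r(\sigma_i,\rho_i)$ with a fork $u_i$ of length at least $|\sigma_i|$, and pad $\rho_i$ with pauses to a sequence $\sigma_{i+1}$ longer than $u_i$. The $u_i$ are distinct, and all $B_i$ lie in $\mathcal T_r(\sigma,\rho_r)$. Thus $\mathcal T_{r-1}(\sigma)\neq\emptyset$, a contradiction.

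Now let $v=\chi_L[|\alpha|]$. Let $\mathcal Q$ consist of the trees that contain an extension of $v$ which is not a prefix of $\chi_L$. This set is c.e. A tree in $\mathcal Q$ with the branch $\chi_L$ has a fork of length at least $|\alpha|$, so it does not lie in $\mathcal T_r(\alpha)$. By the Claim, there is a $\beta\supseteq\alpha$ with $\mathcal T_r(\beta)\cap\mathcal Q=\emptyset$. All strings in $\mathcal S_r((\beta,v),L)$ are then prefixes of $\chi_L$, so $(\beta,v)$ fits $L$. ∎

Many relaxations of learning produce such trees. Consequently, they all have the same power.

**Theorem 3.** *For $k\ge1$, the following are equivalent. Here $L$ ranges over $\mathcal L$, texts are texts for $L$, and "correct" means "a $C$-index for $L$".*

1. *$\mathcal L$ is a union of $k$ classes in $[\mathbf{Bc}_C]$.*
2. *$\mathcal L$ is $\mathbf{Bc}_C$-learnable with probability above $1/(k+1)$.*
3. *There is a finite team of learners such that, on every text, more than a $1/(k+1)$ fraction of them satisfy $\mathbf{Bc}_C$.*
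4. *Some learner outputs lists of $k$ programs such that, on every text, almost every list has a correct entry.*
5. *Some learner is correct, on every text, at a set of times of lower density above $1/(k+1)$.*
6. *For some randomized learner, and every distribution whose support is a nonempty $L$, the probability of a correct output on $n$ independent samples has lower limit above $1/(k+1)$.*
7. *For some randomized learner $h$, and every computable text $T$, we have $\Pr[h(T[n])\text{ is correct}]>1/(k+1)$ for almost all $n$.*

*The classes in (1) can be chosen so that each is captured by a scheme.*

*Proof.* Assume (1). We may take the $k$ learners to be total, by moving their computations into the programs they output. They form a team and a list. Using them in rotation gives (5). Choosing one at random gives (2), and also (6), because an infinite sample is almost surely a text.

Each of (2)–(6) implies (7). For (2), the events "correct from time $n$ on" increase to the event of success. For (3), (4) and (5), choose uniformly a team member, a list entry, or one of the first $n$ hypotheses.

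For (6), we simulate samples from a text, as in Angluin (1988). Output $\mathrm{ind}(\emptyset)$ while the text shows only pauses. Afterwards, replace every pause by the first number seen. Giving position $i$ the weight $2^{-i-1}$ defines a distribution with support $L$. At time $n$, draw $n$ positions independently. If all are below $n$, run the given learner on their entries. This loses probability at most $n2^{-n}$.

Finally, assume (7) and put
$$A_\sigma=\{u\mid\Pr[h(\sigma)\text{ is defined and }\varphi_{h(\sigma)}\text{ extends }u]>1/(k+1)\}.$$
These probabilities can be approximated computably from below, so the $A_\sigma$ are uniformly c.e. trees. Incomparable strings give disjoint events, so each $A_\sigma$ has at most $k-1$ forks. Theorem 2 and Lemma 1 now give (1) and the final assertion. ∎

The case $k=1$ shows that *every class in $[\mathbf{Bc}_C]$ is captured by a scheme*. It also recovers the result of Berger et al. (2020a) that $\mathbf{Bc}_C$-learners can be made partially set-driven. Restricted to graphs of total functions, Theorem 3 gives Pitt's theorem for $\mathbf{Bc}$. Relativized to an oracle that computes a given countable class and a list learner for it, it gives the stratification theorem of Charikar et al. (2025).

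We turn to syntactic convergence. Following Pitt (1989), each deterministic learner guesses how much probability stays on small indices. Here the right guess must depend only on the language, and not on its text.

**Theorem 4.** *If a randomized learner satisfies $\mathbf{Ex}_C$ with probability above $1/(k+1)$ on every computable text for every $L\in\mathcal L$, then $\mathcal L$ is a union of $k$ classes in $[\mathbf{Ex}_C]$.*

*Proof.* Put $\delta=1/(k+1)$. Replace the output on $\sigma$ by the output on the longest prefix whose computation halts within $|\sigma|$ steps, or by $0$ if there is none. This preserves limits. For the resulting learner $h$, the number $\mu(\sigma,b)=\Pr[h(\sigma)<b]$ is a computable rational.

Fix $L\in\mathcal L$. Call $(\sigma,b)$ a *$j$-witness* if $\sigma\in L^*_\#$ and $\mu(\rho,b)\ge j\delta$ for all $\rho\supseteq\sigma$ in $L^*_\#$.

**Claim.** *If $(\sigma,b)$ is a $j$-witness and $L$ has no $C$-index below $b$, then $j<k$ and there is a $(j+1)$-witness.*

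*Proof.* Let $T\supseteq\sigma$ be any computable text for $L$. For some $b'\ge b$, the learner converges with probability above $\delta$ to a correct index below $b'$. Such indices are at least $b$. Hence $\mu(T[n],b')>(j+1)\delta$ for almost all $n$, and in particular $j<k$.

If there were no $(j+1)$-witness, the construction in the previous Claim would give a computable text $T\supseteq\sigma$ for $L$ with increasing prefixes $\rho_i$ such that $\mu(\rho_i,i)<(j+1)\delta$. For large $i$, this contradicts the preceding inequality. ∎ (Claim)

The empty sequence with $b=0$ is a $0$-witness, so there is a $1$-witness. Let $j\le k$ be largest such that there is a $j$-witness. By the Claim, every $j$-witness $(\sigma,b)$ bounds a $C$-index for $L$. The $j$-th deterministic learner finds the least $j$-witness in the limit from any text.

A bound suffices by amalgamation (Freivalds and Wiehagen, 1979; Case and Smith, 1983). Among the programs below $b$, discard those that output $0$ on an element of the text. Among the rest, discard those that output $1$ somewhere that another of the rest outputs $0$. Both finite sets are computable in the limit. A correct program survives both steps, and no survivor outputs a wrong value in $\{0,1\}$. Running the survivors in parallel and returning the first value in $\{0,1\}$ thus computes $\chi_L$. ∎

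A standard example, also used by Charikar et al. (2025), shows that $k$ learners are needed.

**Proposition 5.** *The class of sets with fewer than $k$ non-elements is a union of $k$ classes in $[\tau(\mathbf{CInd})\mathbf{Ex}_C]$, but not of fewer than $k$ classes in $[\mathbf{Bc}_C]$.*

*Proof.* For $j<k$, the $j$-th learner conjectures that exactly the $j$ least unseen numbers are missing.

For the lower bound, fix a partition into learnable classes. By the locking sequence argument, each $L$ has a finite subset $F_L$ that lies in no proper subset of $L$ from the same part. Starting from $L_1=\mathbb N$, obtain $L_{i+1}$ from $L_i$ by removing one element outside $F_{L_1}\cup\dots\cup F_{L_i}$. Then $L_1,\dots,L_k$ lie in different parts. ∎

## 4 Between Indexed Families and $W$-Indices

We now determine what must be added to $\mathbf{Bc}_C$-learnability to reach each lower level of the hierarchy. This yields the last row of Table 1 and prepares the third.

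A *supply* for $\mathcal L$ is a c.e. set of pairs $(F,e)$, with $F$ finite, such that for each $L\in\mathcal L$ the indices $e$ paired with subsets of $L$ are all $C$-indices and include one for $L$.

**Theorem 6.** *Let $\mathcal L\in[\mathbf{Bc}_C]$.*

1. *$\mathcal L\in[\mathbf{Ex}_C]$ if and only if $\mathcal L\in[\mathbf{Ex}_W]$. Thus $[\mathbf{Ex}_C]=[\mathbf{Bc}_C]\cap[\mathbf{Ex}_W]$.*
2. *$\mathcal L\in[\mathbf{CIndEx}_C]$ if and only if $\mathcal L$ has a supply.*
3. *$\mathcal L\in[\tau(\mathbf{CInd})\mathbf{Ex}_C]$ if and only if $\mathcal L$ is contained in an indexed family.*

*In (2) and (3), the learner can be taken to be a total function $g(D,t)$ that, for every $L\in\mathcal L$, outputs a $C$-index whenever $D\subseteq L$, and outputs one fixed $C$-index for $L$ for all large $(D,t)$.*

*Proof.* The conditions are necessary. A $C$-index converts effectively to a $W$-index. For a $\mathbf{CIndEx}_C$-learner $h$, the pairs $(\mathrm{content}(\sigma),h(\sigma))$ form a supply. The outputs of a $\tau(\mathbf{CInd})$-learner form an indexed family.

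For sufficiency, fix a scheme $\mathcal S$ capturing $\mathcal L$, with $q(D,t)$ as in Lemma 1. For (1), output $\mathrm{dec}(q(D,t),W_e)$, where $e$ is the current hypothesis of the $\mathbf{Ex}_W$-learner. Both arguments converge, and the limit is correct by Lemma 1.

For (2), consider the pairs $(F,e)$ enumerated into the supply within $t$ steps that satisfy $F\subseteq D$. Reject such a pair if, for some $u\in\mathcal S^t(q(D,t),D)$ and $x<|u|$, the computation $\varphi_e(x)$ halts within $t$ steps with a value other than $u(x)$. Let $g(D,t)$ be the index in the first pair not rejected, or $\mathrm{ind}(\emptyset)$ if there is none.

If $D\subseteq L\in\mathcal L$, this output is a $C$-index. For large $(D,t)$, the first pair with $F\subseteq L$ and $\varphi_e=\chi_L$ is considered and not rejected. Each earlier pair with $F\subseteq L$ has a total, incorrect program, and so is rejected.

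For (3), use the supply of pairs $(\emptyset,e)$ given by the indexed family. Then every output of $g$ is a $C$-index. ∎

Call an indexed family $(H_i)$ an *Angluin family* if there are uniformly c.e. finite sets $F_i\subseteq H_i$ such that $F_i\subseteq H_j\subsetneq H_i$ never holds. Angluin (1980) proved that these are exactly the indexed families that can be identified in the limit from text using their own indices.

The family in Theorem 6(3) need not itself be learnable. We show that it can be replaced by one that is. This is an analogue of the prudence theorem of Fulk (1990).

**Theorem 7.** *A class is in $[\tau(\mathbf{CInd})\mathbf{Ex}_C]$ if and only if it is contained in an Angluin family.*

*Proof.* Sufficiency follows from Angluin's theorem and Theorem 6(3). For necessity, let $\mathcal L\ne\emptyset$ and take $g$ from Theorem 6(3). Call $n$ *stable* for a set $Y$ if
$$g(D,t)=g(Y\cap[0,n),n)$$
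for all $t\ge n$ and all finite $D$ with $Y\cap[0,n)\subseteq D\subseteq Y$.

For a binary string $\alpha$, let $D_\alpha$ be the set of positions of its ones, and let $Y_\alpha=C_{g(D_\alpha,|\alpha|)}$. Call $\alpha$ *active* if $\alpha\subseteq\chi_{Y_\alpha}$ and no $n<|\alpha|$ is stable for $Y_\alpha$. The active strings form a c.e. set. For an active $\alpha$, find pairs $(D,t)$ witnessing these instabilities, and choose $s\ge|\alpha|$ above all elements of their sets $D$. Put
$$H_\alpha=\{x\in Y_\alpha\mid x<s,\text{ or }x\text{ steps of search do not show that }|\alpha|\text{ is unstable for }Y_\alpha\}.$$
These sets form an indexed family. We have $\alpha\subseteq\chi_{H_\alpha}$, and no $n<|\alpha|$ is stable for $H_\alpha$. Every $L\in\mathcal L$ equals $H_\alpha$ for $\alpha=\chi_L[n]$, where $n$ is the least number stable for $L$.

Enumerate the following into $F_\alpha$:

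- the elements of $D_\alpha$;
- for each active proper prefix $\beta$ of $\alpha$, the least element of $H_\alpha\setminus H_\beta$, if there is one;
- all of $H_\alpha$, if $|\alpha|$ turns out to be unstable for $Y_\alpha$.

In the last case $H_\alpha$ is finite, so $F_\alpha$ is always finite.

Suppose that $F_\alpha\subseteq H_\beta\subsetneq H_\alpha$. Then $|\alpha|$ is stable for $Y_\alpha$, and $H_\alpha=Y_\alpha$. The subset $H_\beta$ agrees with $H_\alpha$ below $|\alpha|$, so $|\alpha|$ is stable for $H_\beta$ too. Hence $|\beta|\le|\alpha|$, and $\beta$ is a proper prefix of $\alpha$. But then $F_\alpha$ has an element outside $H_\beta$, a contradiction. ∎

Berger et al. (2020a) separate the four criteria by self-referential classes. The next result shows that no effectively listed class can separate them.

**Theorem 8.** *Let $\mathcal L=\{L_0,L_1,\dots\}$ with the $L_i$ uniformly c.e. If $\mathcal L\in[\mathbf{Bc}_C]$, then $\mathcal L$ is contained in an Angluin family. Hence the four criteria of Table 1 agree on such classes.*

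*Proof.* Let $\mathcal S$ capture $\mathcal L$. Enumerate all $(i,q)$, with $q=(\sigma,v)$, such that $L_i$ contains $\mathrm{content}(\sigma)$ and the positions of the ones of $v$. To each assign a program that, on input $x$, waits for the first of two events:

- A string $u$ with $|u|>x$ appears in $\mathcal S(q,L_i)$. The output is $u(x)$.
- The position of a zero of $v$ appears in $L_i$. The output is $0$.

If the second event never occurs, then $v\subseteq\chi_{L_i}$, and the first occurs by (S1). So all these programs are $C$-indices. If $q$ fits $L_i$, the program decides $L_i$. Thus $\mathcal L$ lies in an indexed family, and Theorems 6(3) and 7 apply. ∎

The gap to $W$-indices does persist on such classes. The sets $\{\langle e,x\rangle\mid x\le|W_e|\}$ are decidable, uniformly c.e. and $\mathbf{Ex}_W$-learnable. An $\mathbf{Ex}_C$-learner for them would allow us to compute their $C$-indices from the halting problem. One further query would decide whether $W_e$ is infinite, which is impossible.

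We can now complete the last row of Table 1.

**Corollary 9.** *A class is $\tau(\mathbf{CInd})\mathbf{Ex}_C$-learnable with probability above $1/(k+1)$ if and only if it is a union of $k$ classes in $[\tau(\mathbf{CInd})\mathbf{Ex}_C]$, that is, if and only if it is covered by $k$ Angluin families.*

*Proof.* The outputs of the randomized learner form a c.e. set of $C$-indices, so the class lies in an indexed family. Apply Theorem 3, and then Theorems 6(3) and 7 to each part. The converse was noted in Section 2.1. ∎

## 5 Requiring $C$-Indices on Successful Runs

It remains to treat $\mathbf{CIndEx}_C$, where a single illegal output ruins a run. For the upper bound, we first divide the languages into $k$ groups according to the probability that a run stays legal. The $j$-th group has a supply, and Theorem 2 splits it into $j$ parts.

**Theorem 10.** *If a randomized learner $h$ satisfies $\mathbf{CIndEx}_C$ with probability above $1/(k+1)$ on every computable text for every $L\in\mathcal L$, then $\mathcal L$ is a union of $k(k+1)/2$ classes in $[\mathbf{CIndEx}_C]$.*

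*Proof.* Put $\delta=1/(k+1)$. Let $E(\sigma,x)$ be the event that, for every $\eta\subseteq\sigma$, the output $h^\omega(\eta)$ is defined and its program returns values in $\{0,1\}$ on $0,\dots,x$. Uniformly in $\sigma$ and $x$, this event is a c.e. union of cylinders, each of which determines these outputs. It shrinks as $\sigma$ and $x$ grow.

Let $L\in\mathcal L$. Every $\sigma\in L^*_\#$ extends to a computable text for $L$, so $\Pr E(\sigma,x)>\delta$ for all $x$. Let $j(L)$ be the largest $j$ such that $\Pr E(\sigma,x)>j\delta$ for all $\sigma\in L^*_\#$ and all $x$. Then $1\le j(L)\le k$.

Fix $j$ and put $\mathcal L_j=\{L\in\mathcal L\mid j(L)=j\}$. Call $(\sigma_0,x_0)$ *tight* if
$$\Pr E(\sigma_0,x_0)\le(j+1)\delta.$$
Tightness is a co-c.e. property. For $L\in\mathcal L_j$ there is a tight pair with $\sigma_0\in L^*_\#$, and the least one can be found in the limit from any text for $L$.

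*The class $\mathcal L_j$ is a union of $j$ classes in $[\mathbf{Bc}_C]$.* On input $\rho$, let $(\sigma_0,x_0)$ be the current guess for the least tight pair. Enumerate the tree
$$A_\rho=\{u\mid\Pr[E(\sigma_0,x_0)\text{ holds and }\varphi_{h(\sigma_0\rho)}\text{ extends }u]>\delta\},$$
adding each string together with its prefixes, and stop if a $j$-th fork is about to appear. If the pair is tight, there cannot be $j+1$ pairwise incomparable strings, so the enumeration is never stopped.

If $T$ is a computable text for $L$, then so is $\sigma_0T$, and all successful runs on $\sigma_0T$ lie in $E(\sigma_0,x_0)$. Hence $\chi_L$ is a branch of almost all $A_{T[n]}$. Theorem 2 and Lemma 1 apply with $j$ in place of $k$.

*The class $\mathcal L_j$ has a supply.* For a sequence $\sigma$, a finite set $Y$ of indices and a binary string $v$, define a program $e(\sigma,Y,v)$ as follows. On $x<|v|$, it outputs $v(x)$. On other $x$, it enumerates cylinders of $E(\sigma,x)$ until their union has measure above $j\delta$. If $h^\omega(\sigma)\in Y$ on one of these cylinders, it outputs $\varphi_{h^\omega(\sigma)}(x)$ for the first such cylinder. Otherwise it outputs $0$. This program is a $C$-index whenever $\sigma\in L^*_\#$ for some $L\in\mathcal L_j$.

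Given such an $L$, take a tight pair $(\sigma_0,x_0)$ with $\sigma_0\in L^*_\#$ and a computable text $T\supseteq\sigma_0$ for $L$. By countable additivity, there are a prefix $\sigma\supseteq\sigma_0$ of $T$ and a finite set $Y$ of $C$-indices for $L$ such that
$$Z=\{\omega\mid\text{the run on }T\text{ succeeds and }h^\omega(\sigma)\in Y\}$$
has measure above $\delta$. For $x\ge x_0$, both $Z$ and the union of the enumerated cylinders lie in $E(\sigma_0,x_0)$. Their measures sum to more than $(j+1)\delta$, so they meet. Thus $e(\sigma,Y,\chi_L[x_0])$ decides $L$, and the pairs $(\mathrm{content}(\sigma),e(\sigma,Y,v))$ form a supply.

By Theorem 6(2), $\mathcal L_j$ is a union of $j$ classes in $[\mathbf{CIndEx}_C]$. Summing over $j$ finishes the proof. ∎

For graphs of total functions, a supply alone permits identification by enumeration, so $k$ learners suffice there. For general languages, no learner in Theorem 10 can be spared. We use the following result.

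**Theorem** (Alon, Frankl and Lovász, 1986). *If the $m$-element subsets of a set with at least $rm+(d-1)(r-1)$ elements are colored with $d$ colors, then some $r$ pairwise disjoint subsets have the same color.*

The idea is as follows. We give a program to $m$ members of a team and pause it. An opposing learner either answers beyond the pause, and is refuted, or keeps waiting, and risks an illegal output. Color each set of $m$ members by the opponents waiting for it, and take $k$ disjoint sets of one color. If this color has fewer than $k$ opponents, a descending chain of languages defeats them. Otherwise, giving up one of the sets eliminates at least $k$ opponents, and we continue with $k-1$.

**Theorem 11.** *Let $k,m\ge1$, $c=k(k+1)/2-1$ and $n=km+k2^c$. There are $n$ learners and a class $\mathcal L$ such that every $L\in\mathcal L$ is $\mathbf{CIndEx}_C$-learned by at least $m$ of them, but $\mathcal L$ is not a union of $c$ classes in $[\mathbf{CIndEx}_C]$.*

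*Proof.* An *announcement* is a positive integer coding a pair $(S,e)$, where $S$ is an $m$-element subset of $\{1,\dots,n\}$ and $e$ is a program. Team member $j$ considers the data $\langle x,a\rangle$ in which $a=(S,e)$ is an announcement with $j\in S$. It outputs $e$ for the lexicographically largest such $(x,a)$, or $\mathrm{ind}(\emptyset)$ if there is none. Let $\mathcal L$ consist of the languages that at least $m$ members $\mathbf{CIndEx}_C$-learn.

Suppose that $\mathcal L$ is a union of $c$ learnable classes. Theorem 6 gives total functions $g_1,\dots,g_c$, the *opponents*, such that for each $L\in\mathcal L$ some $g_i$ has both of these properties:

- **(i)** $g_i(D,t)$ is a $C$-index whenever $D\subseteq L$;
- **(ii)** $g_i(D,t)$ is a $C$-index for $L$ for all large $(D,t)$.

For a sequence $\xi$ over $\mathbb N\cup\{\#\}$, put $L(\xi)=\{\langle x,\xi(x)\rangle\mid\xi(x)\ne\#\}$. For finite $\xi$, write $g_i(\xi)=g_i(L(\xi),|\xi|)$.

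*Threads.* A *thread* consists of a set of $m$ team members, its *owners*, together with a program $e$ and a growing finite sequence $\xi$. On input $\langle x,y\rangle$, the program waits until $\xi(x)$ is defined and then reports whether $\xi(x)=y$. The Operator Recursion Theorem (Case, 1974) provides infinitely many programs that the construction can both name and control in this way.

When a thread is *closed*, its sequence is continued by zeros forever, so its program becomes total. Until then it is *open*. To *advance* a thread is to append $0$ to every open thread that shares an owner with it, including itself.

The construction consists of nested calls of two procedures $P$ and $Q$. Neither procedure returns. A caller may abort a call, which also aborts all calls inside it and closes the threads on which they run. At stage $s$, the innermost call takes a step, and all waiting conditions are then checked for $s$ steps, outermost first. Procedure $Q$ performs *tests*, defined below. While a thread with owners $S$ is testing opponent $i$, we say that $S$ *holds* $i$.

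*Procedure $P(r,V,O,\pi)$.* Here $1\le r\le k$, $V$ is a set of at least $rm+k2^c$ team members, $O$ is a set of fewer than $r(r+1)/2$ opponents, and $\pi$ is a finite sequence. Every opponent outside $O$ is held by a set disjoint from $V$.

1. Color each $m$-element subset of $V$ by the set of opponents in $O$ that it currently holds. By the coloring theorem, choose pairwise disjoint $S_0,\dots,S_{r-1}\subseteq V$ of the same color $H$.
2. If $|H|\ge r$, call $P(r-1,V\setminus S_0,O\setminus H,\pi)$.
3. Otherwise, take a new program $e$ and put $a=(S_{|H|},e)$. Open a thread with owners $S_{|H|}$, program $e$ and sequence $\pi a$. Run $Q(H)$ on it.

In step 2 we have $|O\setminus H|<r(r-1)/2$. This forces $r\ge2$, and the new call meets all the requirements.

*Procedure $Q(K)$.* Here $K\subseteq H$, and the other parameters are those of the call of $P$ to which this call belongs. It runs on a thread with owners $S_{|K|}$ and sequence $\xi$. The open threads of the calls of $Q$ belonging to one call of $P$ form a *nest*. The following steps are repeated forever.

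1. Advance the thread.
2. For each $i\in O\setminus H$ in turn, *test* $i$ as follows.
   - Let $\pi'$ be the present value of $\xi$.
   - Run $P(r,V,O,\pi')$ until $\varphi_{g_i(\pi')}(\langle|\xi|,0\rangle)$ is seen to halt, where $|\xi|$ is the length at the time of the check.
   - Abort that call. Append $\#$ to $\xi$ if the value was $1$, and $0$ otherwise.
3. For each $i\in K$ in turn, do the following.
   - Pad all sequences of the nest with zeros to a common length $x$. Take a new program $e$ and put $a=(S_{|K|-1},e)$.
   - Open a thread with owners $S_{|K|-1}$, program $e$ and sequence $\xi\,\#\,a$. Then append $0\,a$ to all older sequences of the nest.
   - Run $Q(K\setminus\{i\})$ on the new thread until $\varphi_{g_i(\eta)}(\langle x,0\rangle)=0$ is seen for some $\eta$ with $|\eta|>x$ that is a prefix of the sequence of the new thread, or of a younger thread of the nest.
   - Pad the nest with zeros to a common length and abort that call.

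The construction starts with $P(k,\{1,\dots,n\},\{1,\dots,c\},\varepsilon)$, where $\varepsilon$ is the empty sequence.

**Claim.** *Let $\xi$ and $\xi'$ be the sequences of two threads of one nest, with $\xi'$ the younger. Then $\xi'0^\infty$ arises from $\xi0^\infty$ by changing some zeros to $\#$.*

*Proof.* Appending zeros changes neither infinite sequence. A test appends $\#$ only to the youngest thread of its nest. In step 3, the new announcement enters all sequences of the nest at the same position, and the new thread differs from the previously youngest one only by the $\#$ at position $x$. ∎ (Claim)

The depth of calls is bounded. Step 2 of $P$ decreases $r$, step 3 of $Q$ decreases $|K|$, and each nested test adds a new pair to the finite relation "holds". Hence there is a deepest call that is never aborted. Since $P$ always makes a further call, this is a call $Q(K)$, belonging to some $P(r,V,O,\pi)$ with color $H$.

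All waits of this call end, so its loop is executed infinitely often. Its thread therefore builds an infinite sequence $\xi$. Let $S=S_{|K|}$ be its owners, let $e$ be its program, and put $L=L(\xi)$. Then $\varphi_e=\chi_L$.

We first show that $L\in\mathcal L$. All announcements in $\xi$ after $(S,e)$ are addressed to $S_0,\dots,S_{|K|-1}$, which are disjoint from $S$. Consider an earlier announcement addressed to some member of $S$. Its thread is either closed at some time or extended whenever our thread advances. In both cases its program is total. So each member of $S$ outputs only $C$-indices on data from $L$ and converges to $e$.

We now show that every opponent $i$ fails on $L$.

*Case 1: $i\notin O$.* Then $i$ is held by a set disjoint from $V$, through a test that never ends. Once our call of $P$ has begun, only threads with owners inside $V$ are advanced, and only nests within this call are otherwise changed. So the length of the testing thread stays fixed. Since the test never ends, the tested program $g_i(\pi')$ is not total. Every thread opened inside the test extends $\pi'$, so $\pi'\subseteq\xi$. This violates (i).

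*Case 2: $i\in O\setminus H$.* Each test of $i$ by our thread makes $g_i(\pi')$ wrong about $L$ at one point. This happens for arbitrarily long prefixes $\pi'$ of $\xi$, which violates (ii).

*Case 3: $i\in K$.* Step 3 for $i$ is completed for arbitrarily large $x$. Each time, $g_i(\eta)$ rejects $\langle x,0\rangle\in L$. The sequence $\eta$ agrees with $\xi$ below $x$, and $L(\eta)\subseteq L$ by the Claim and the final padding. This violates (ii).

*Case 4: $i\in H\setminus K$.* An enclosing call of $Q$ in the same nest waits forever in step 3 for $i$, at some position $x$. We have $\xi(x)=\#$, so $\langle x,0\rangle\notin L$. Yet $g_i(\eta)$ rejects this element for no prefix $\eta$ of $\xi$ longer than $x$. This violates (ii).

Thus no opponent succeeds on $L\in\mathcal L$, a contradiction. ∎

Choosing a team member at random $\mathbf{CIndEx}_C$-learns the class of Theorem 11 with probability at least $m/n$. This ratio tends to $1/k$ as $m$ grows, so it exceeds any given $p<1/k$. Together with Theorem 10, this gives the remaining row of Table 1 and proves the Main Theorem.
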